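# Stabilization of port-Hamiltonian transmission line networks by impurities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite connected networks of single-phase transmission lines with Kirchhoff-type interconnections and given nonzero losses. We ask when the inductances and capacitances can be chosen such that all solutions converge exponentially to stationary states. For continuous coefficients with $L^2$ modulus of continuity $o(h^{1/2})$, this is possible if and only if the lossless lines satisfy Hall's marriage condition. For $1/2$-Hölder coefficients the obstruction disappears: after an arbitrarily small perturbation of any smooth coefficients, every nonzero loss is sufficient, for instance a single load.

## 1 Introduction

A port-Hamiltonian (pH) model $\dot z=AHz$ separates interconnection and dissipation, which are contained in $A$, from the energy, which is described by $H$, see [JZ12]. Passivity depends only on $A$, but exponential stability also depends on $H$. In this note, we determine for which transmission line networks a suitable $H$ exists.

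We use the network model of Gernandt and Hinsen [GH22, Section 4] with scalar coefficients. Each edge $e$ of a finite connected graph carries the telegraph equations
$$
C_e\,\partial_tU_e=-\partial_\xi I_e-G_eU_e,\qquad L_e\,\partial_tI_e=-\partial_\xi U_e-R_eI_e,\qquad \xi\in[0,\ell_e]. \tag{1}
$$
A node is either a *grounded* leaf, where the voltage is zero, or it is *free*. At a free node Kirchhoff's laws hold and a load $r_v\ge0$ may be attached. The losses $R_e,G_e,r_v$ belong to $A$, and $H=\operatorname{diag}(C^{-1},L^{-1})$.

A constant current around a lossless cycle never decays. As in [GH22, Corollary 2.11], we therefore study convergence to the kernel. We call $H$ *stabilizing* if the semigroup generated by $AH$ satisfies
$$
\|T(t)-P_{\ker}\|\le Ke^{-\alpha t},\qquad t\ge0, \tag{2}
$$
for some $K,\alpha>0$. Here $P_{\ker}$ is the projector onto $\ker AH$ which is orthogonal with respect to $\langle H\cdot,\cdot\rangle$.

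Exponential decay is obtained in [EK18, GH22] when the resistance is uniformly positive on every line. For lossless lines with loads, [GH22] shows contractivity. If the coefficients are constant, then undamped cycles are a well-known obstruction to exponential decay, see [DZ06, CMS16]. In particular, for uniform strings with Dirichlet leaves, Ammari, Duca, Joly and Le Balc'h [ADJL25] characterize exponential stability by the condition that the damping meets every cycle and every path between two leaves.

For a given variable $H$, exponential stability of boundary damped pH systems is characterized through fundamental matrices in [TW22], and without regularity assumptions in [KW26]. These criteria do not tell whether some $H$ fulfills them. It is also known that Hölder continuous coefficients can destroy the observability of a single string [CZ02].

Lines with impurities are one of the reasons given in [GH22] for using distributed models. Our main contribution is that suitably designed impurities remove every topological obstruction, together with the regularity at which this happens. Call $H$ *regular* if all $L_e,C_e$ are continuous and
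$$
\int_0^{\ell_e-h}|L_e(\xi+h)-L_e(\xi)|^2+|C_e(\xi+h)-C_e(\xi)|^2\,d\xi=o(h),\qquad h\downarrow0. \tag{3}
$$
This covers $C^\alpha$ with $\alpha>1/2$ and continuous functions of bounded variation. Coefficients in $C^{1/2}$ satisfy (3) with $O(h)$ in place of $o(h)$. For networks with at least one free node, we prove the following.

- **(R1)** Arbitrarily close in $C^{1/2}$ to any smooth positive coefficients, there are coefficients which are stabilizing for all nonzero losses simultaneously (Theorem 5.1).
- **(R2)** For given nonzero losses, a regular stabilizing $H$ exists if and only if, for every $k$, any $k$ lossless lines have at least $k$ distinct free endpoints. In this case $H$ can be chosen smooth (Theorem 5.3).

The constants in (2) depend on the losses, and we do not estimate them. The coefficients in (R1) also make the lossless network exactly observable, modulo stationary states, from each single free node (Corollary 5.2).

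Section 2 reduces the problem to the transfer matrices of the lines. In Section 3, we construct impurities from the Rudin–Shapiro sequence [Rud59] whose reflection stays of a fixed small size at arbitrarily high frequencies. Multiple reflections are controlled by an estimate from rough path theory [Lyo98, Dav08]. We also show that regular lines become transparent along suitable frequencies.

In Section 4, we study the transfer matrices for which an eigenfunction vanishes at a node. For quantum graphs, generic simplicity of eigenvalues and generic non-vanishing of eigenfunctions were studied in [Fri05, BL17]. Those results are not uniform in the frequency, and uniformity is what (2) requires. Section 5 contains the main results and applies them to the prosumer network of [GH22].

## 2 A stability criterion for transmission line networks

We write $a\lesssim b$ if $a\le Kb$ with a constant that is independent of the running parameters. The following assumptions are used.

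- **(A1)** $\mathcal G=(V,E)$ is a finite connected graph with $E\ne\emptyset$. Loops and parallel edges are allowed. The set $V$ is the disjoint union of the set $V_0$ of grounded nodes, which have degree one, and the set $V_1\neq\emptyset$ of free nodes.
- **(A2)** $R_e,G_e\in L^\infty(0,\ell_e)$ and the numbers $r_v$, $v\in V_1$, are nonnegative and not all zero.
- **(A3)** $L_e,C_e:[0,\ell_e]\to(0,\infty)$ are continuous.

A line is *lossless* if $R_e=G_e=0$, and *lossy* otherwise. By (A1), every line has a free endpoint. For $k\in\{0,1\}$ we write $(e,k)\sim v$ if the end $k\ell_e$ of $e$ is attached to $v$. The operator $A(U,I)=(-I'-GU,-U'-RI)$ acts in $\bigoplus_eL^2((0,\ell_e),\mathbb C^2)$. Its domain consists of the edgewise $H^1$ functions with
$$
\begin{gathered}
U_e(k\ell_e)=U(v)\ \text{ for }(e,k)\sim v,\qquad U(v)=0\ \text{ for }v\in V_0,\\
\sum_{(e,k)\sim v}(-1)^kI_e(k\ell_e)=-r_vU(v)\ \text{ for }v\in V_1.
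\end{gathered}\tag{4}
$$
For $\psi=(U,I)\in\operatorname{dom}A$, integration by parts gives
$$
-\operatorname{Re}\langle A\psi,\psi\rangle=\sum_e\int_0^{\ell_e}G_e|U_e|^2+R_e|I_e|^2\,d\xi+\sum_{v\in V_1}r_v|U(v)|^2. \tag{5}
$$
The operator $AH$ has compact resolvent and generates a contraction semigroup with respect to $\langle H\cdot,\cdot\rangle$, see [JZ12, Theorem 7.2.4] and [GH22].

On a lossless line, a solution with frequency $\omega\in\mathbb R$ satisfies the real system
$$
U'=-\omega LJ,\qquad J'=\omega CU,\qquad\text{where } J:=\mathrm iI. \tag{6}
$$
For every line, lossy or not, let $\Phi_e(\omega,\xi)$ be the fundamental matrix of (6) and let $M_e(\omega):=\Phi_e(\omega,\ell_e)$. Then $M(\omega):=(M_e(\omega))_e$ lies in $\mathcal S:=SL_2(\mathbb R)^E$. Products in $\mathcal S$ are taken edgewise.

We identify $\mathbb R^2$ with $\mathbb C$, so that $e^{\mathrm i\theta}$ is a rotation. The traceless real matrices are the maps $N(\theta,w)a:=\mathrm i\theta a+w\bar a$ with $\theta\in\mathbb R$ and $w\in\mathbb C$. Since $\det(a,b)=\operatorname{Im}(\bar ab)$, we have
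$$
\det(N(\theta,w)a,b)=-\theta\operatorname{Re}(\bar ab)+\operatorname{Im}(\bar w\,ab). \tag{7}
$$

Each line has the *travel time* $\tau=\int_0^\ell\sqrt{LC}\,d\xi$. We use the coordinate $s\in[-\tau/2,\tau/2]$ with $ds=\sqrt{LC}\,d\xi$ and put
$$
Z:=\sqrt{L/C},\qquad f:=-\tfrac12\log Z,\qquad D:=\operatorname{diag}(Z^{1/2},Z^{-1/2}).
$$
Whenever we change $f$, the product $LC$ is kept fixed. Write a real solution of (6) as $D(s)e^{\mathrm i\omega s}a(s)$, and define $F(\omega,s)\in SL_2(\mathbb R)$ by $a(s)=F(\omega,s)a(-\tau/2)$. If $D_{e,0},D_{e,1}$ are the values of $D$ at the ends of $e$, then
$$
M_e(\omega)=D_{e,1}\,e^{\mathrm i\omega\tau_e/2}\,F_e(\omega,\tau_e/2)\,e^{\mathrm i\omega\tau_e/2}\,D_{e,0}^{-1}. \tag{8}
$$
We also set $M^\infty_e(\omega):=D_{e,1}e^{\mathrm i\omega\tau_e}D_{e,0}^{-1}$. For smooth $f$, the system (6) becomes
$$
a'=f'(s)\,e^{-2\mathrm i\omega s}\,\bar a. \tag{9}
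$$

**Definition 2.1.** A *mode* of $M\in\mathcal S$ is a nonzero $x\in(\mathbb R^2)^E$ such that the end values $(U_e(0),J_e(0)):=x_e$ and $(U_e(\ell_e),J_e(\ell_e)):=M_ex_e$ satisfy (4) with $J$ in place of $I$ and all $r_v$ replaced by zero. A mode is *hidden* if $x_e=0$ on all lossy lines and $U(v)=0$ whenever $r_v>0$. We denote by $\mathcal B$ the set of all $M\in\mathcal S$ having a mode with $U(v)=0$ at some free node.

The set $\mathcal B$ is closed and does not depend on the losses. Under (A1) and (A2), every $M$ with a hidden mode lies in $\mathcal B$. The next proposition is a variant of the criterion in [TW22] that includes distributed losses.

**Proposition 2.2.** *Assume (A1)–(A3), and let the functions $F_e(\omega,\cdot)$, $\omega\ge\omega_1$, be uniformly bounded and equicontinuous for some $\omega_1$. Suppose that no $M(\omega)$ with $\omega>0$, and no limit point of $M(\omega)$ as $\omega\to\infty$, has a hidden mode. Then $H$ is stabilizing.*

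*Proof.* The kernel of $AH$ reduces the contraction semigroup. On its orthogonal complement $AH$ is invertible, because the resolvent is compact. By the Gearhart–Prüss–Huang theorem [EN00, Theorem V.1.11] and complex conjugation, it suffices to exclude eigenvalues $\mathrm i\omega$ with $\omega>0$ and to bound the resolvent as $\omega\to\infty$.

Let $A\psi=\mathrm i\omega H^{-1}\psi$ with $\omega>0$. Then (5) vanishes, so $\psi$ solves (6) and $r_vU(v)=0$. On a lossy line, $U$ or $J$ vanishes on a set of positive measure. At an accumulation point of this set both vanish by (6), so $\psi=0$ on that line. If $\psi\neq0$, the real or imaginary part of the initial values of $(U,J)$ is a hidden mode of $M(\omega)$. Hence $\psi=0$.

Now suppose that $\omega_n\to\infty$, $\|\psi_n\|=1$ and $(\mathrm i\omega_nH^{-1}-A)\psi_n\to0$. Then (5) tends to zero, and hence so do $GU_n$, $RI_n$ and $r_vU_n(v)$. Variation of constants gives
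$$(U_n,J_n)=\Phi(\omega_n,\cdot)x_n+o(1)$$
uniformly, where the initial values $x_n$ are bounded and bounded away from zero. Along a subsequence, $x_n\to x\ne0$, $M(\omega_n)\to M$, and $F_e(\omega_n,\cdot)e^{\mathrm i\omega_n\tau_e/2}$ converges uniformly. After taking real or imaginary parts, $x$ is a mode of $M$ that vanishes at the loaded nodes.

On each line, the corresponding real solutions equal $De^{\mathrm i\omega_ns}a(s)+o(1)$, where $a$ has no zeros if $x_e\ne0$. By the Riemann–Lebesgue lemma,
$$
0=\lim_{n\to\infty}\int_0^{\ell_e}GU_n^2+RJ_n^2\,d\xi=\frac12\int_0^{\ell_e}(GZ+R/Z)\,|a|^2\,d\xi .
$$
Thus $x_e=0$ on all lossy lines and $x$ is hidden, a contradiction. ∎

## 3 Transfer matrices of lines with impurities

We first consider a single line. For a $C^1$ function $X:[-\tau/2,\tau/2]\to\mathbb C$ and $s\le t$, put
$$
X_{s,t}:=X(t)-X(s),\qquad \mathbb X_{s,t}:=\int_s^t\overline{X_{s,u}}\,X'(u)\,du .
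$$
Chen's relation $\mathbb X_{s,t}=\mathbb X_{s,u}+\mathbb X_{u,t}+\overline{X_{s,u}}X_{u,t}$ holds for $s\le u\le t$. The following lemma is a special case of the basic estimate for rough differential equations [Lyo98, Dav08].

**Lemma 3.1.** *Let $F_{s,t}$ be the propagator of $a'=X'\bar a$. There are $\delta_0,K>0$, depending only on $\tau$, such that the bounds $|X_{s,t}|\le\delta(t-s)^{2/5}$ and $|\mathbb X_{s,t}|\le\delta^2(t-s)^{4/5}$ for all $s\le t$, with $0<\delta\le\delta_0$, imply*
$$
\|F_{s,t}-1-N(0,X_{s,t})\|\le K\delta^2(t-s)^{4/5}.
$$

*Proof.* Let $\tilde F_{s,t}:=1+N(0,X_{s,t})+\mathbb X_{s,t}$ and
$$\mu(h):=\sup_{0<t-s\le h}\frac{\|F_{s,t}-\tilde F_{s,t}\|}{(t-s)^{6/5}}.$$
Since $X\in C^1$, the numerator is $O((t-s)^3)$, so $\mu(h)\to0$ as $h\downarrow0$. Chen's relation gives $\|\tilde F_{u,t}\tilde F_{s,u}-\tilde F_{s,t}\|\lesssim\delta^3(t-s)^{6/5}$. Using $F_{s,t}=F_{u,t}F_{s,u}$ at the midpoint $u$, we obtain
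$$
\mu(2h)\le2^{-6/5}\bigl(2+K_1\delta+K_1\mu(h)\bigr)\mu(h)+K_1\delta^3
$$
with $K_1=K_1(\tau)$. As $2^{-1/5}<0.9$, the bound $\mu\le10K_1\delta^3$ passes from $h$ to $2h$ if $\delta$ is small. Hence it holds for all $h$, which proves the claim. ∎

The Rudin–Shapiro polynomials are given by $P_0=Q_0=1$ and
$$P_{j+1}=P_j+\zeta^{2^j}Q_j,\qquad Q_{j+1}=P_j-\zeta^{2^j}Q_j.$$
They define signs $\sigma_n=\pm1$ through $P_j(\zeta)=\sum_{0\le n<2^j}\sigma_n\zeta^n$. Bounds of the following type are known, see [Rud59, MS98]. We need them on arbitrary intervals.

**Lemma 3.2.** *For all finite intervals $\mathcal I\subset\mathbb N_0$, all $\theta\in\mathbb R$ and all $p\ge1$,*
$$
\Bigl|\sum_{n\in\mathcal I}\sigma_ne^{\mathrm in\theta}\Bigr|\lesssim|\mathcal I|^{1/2},\qquad \Bigl|\sum_{n\in\mathcal I}\sigma_n\sigma_{n+p}\Bigr|\lesssim p\log(2+|\mathcal I|).
$$

*Proof.* On a dyadic interval of length $2^j$, the signs are the coefficients of $\pm P_j$ or $\pm Q_j$. For $|\zeta|=1$ the parallelogram law gives $|P_j|^2+|Q_j|^2=2^{j+1}$. Therefore $|P_{j+1}|^2$ and $|Q_{j+1}|^2$ equal $2^{j+1}\pm2\operatorname{Re}(\zeta^{2^j}Q_j\overline{P_j})$, and their coefficient of $\zeta^p$ is a sum of at most $p$ signs. On a dyadic interval of length $2^j$, the two sums are thus at most $2^{(j+1)/2}$ and $2p$. Every interval is a disjoint union of dyadic intervals with at most two of each length. ∎

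We now define the impurities. We use the Fourier transform $\hat\chi(\omega):=\int\chi(s)e^{-2\mathrm i\omega s}ds$. Fix a real even $\chi\in C_c^\infty(-\tau/2,\tau/2)$ with $\chi(0)=1$, $\hat\chi\ge0$ and $\hat\chi(0)>0$, for example the normalized convolution square of an even bump function. Then $\rho:=\hat\chi/\pi$ is an even probability density. For $\Omega>0$ and $w\in\mathbb C$ let
$$
\gamma(s):=\chi(s)\frac{\sin\Omega s}{\pi s},\qquad q_{n_0}(s):=\gamma(s)\sum_{|n|\le n_0}c_ne^{2\mathrm in\Omega s},
$$
where $c_0=0$, $c_n=w\sigma_n$ and $c_{-n}=\overline{c_n}$ for $n\ge1$. The functions $q_{n_0}$ are real.

The function $\hat\gamma$ is the convolution of $\rho$ with the indicator function of $[-\Omega/2,\Omega/2]$. Hence
$$
g(\omega):=\sum_{n\in\mathbb Z}\sigma_{|n|}\hat\gamma(\omega-n\Omega)
$$
is the convolution of $\rho$ with a $\pm1$-valued step function whose jumps lie in $\Omega(\mathbb Z+\frac12)$. In particular $|g|\le1$. If $\omega$ has distance at least $d>0$ from this set, then $|g(\omega)|\ge2\int_{-d}^{\Omega/2}\rho-1$. For given $d$ and all sufficiently large $\Omega$, it follows that
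$$
|g(\omega)|\ge g_0:=\int_0^d\rho>0\qquad\text{if }\operatorname{dist}\bigl(\omega,\Omega(\mathbb Z+\tfrac12)\bigr)\ge d. \tag{10}
$$

**Lemma 3.3.** *Fix $\tau,\chi,\Omega,w$ and let $X'(s)=e^{-2\mathrm i\omega s}q_{n_0}(s)$. Uniformly in $\omega\ge0$ and $n_0\ge3\omega/\Omega$,*
$$
|X_{s,t}|\lesssim(t-s)^{1/2},\qquad|\mathbb X_{s,t}|\lesssim(t-s)^{4/5}.
$$

*Proof.* After rescaling $s$, we may assume $2\Omega=1$. By Chen's relation it suffices to treat $h:=t-s\le1$. Let $m:=\lfloor\omega/\Omega\rfloor$. Then $X'=\tilde\gamma Y'$, where $\tilde\gamma$ is uniformly bounded in $C^1$ and
$$
Y'(s)=\sum_nb_ne^{\mathrm ins},\qquad b_n:=c_{n+m}\ \text{ if }|n+m|\le n_0,\qquad b_n:=0\ \text{ otherwise}.
$$
We have $X_{s,u}=\tilde\gamma(u)Y_{s,u}-\int_s^u\tilde\gamma'(r)Y_{s,r}\,dr$. Inserting this into $\mathbb X_{s,t}$ and integrating by parts shows that it is enough to prove both bounds for $Y$.

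For all intervals $\mathcal I\subset\mathbb Z$ and $p\neq0$, Lemma 3.2 yields
$$
\Bigl|\sum_{n\in\mathcal I}b_ne^{\mathrm ins}\Bigr|\lesssim|\mathcal I|^{1/2},\qquad\Bigl|\sum_{n\in\mathcal I}\overline{b_n}b_{n+p}\Bigr|\lesssim|p|\log(2+|\mathcal I|). \tag{11}
$$
Here the at most $|p|+1$ terms with $(n+m)(n+m+p)\le0$ are estimated trivially.

Let $Y_j:=\sum_{2^j\le|n|<2^{j+1}}b_ne^{\mathrm ins}/(\mathrm in)$. By (11) and Abel summation, $|Y_j|\lesssim2^{-j/2}$ and $|Y_j'|\lesssim2^{j/2}$. Choose $j_0$ with $2^{-j_0-1}<h\le2^{-j_0}$, and write $Y=Y_{\rm lo}+Y_{\rm hi}$ with $Y_{\rm hi}=\sum_{j\ge j_0}Y_j$. Then $|Y_{\rm lo}'|\lesssim h^{-1/2}$ and $|Y_{\rm hi}|\lesssim h^{1/2}$. This proves the first bound. With one integration by parts it also gives
$$
\int_s^t\overline{Y_{s,u}}\,Y'(u)\,du=\sum_{j,k\ge j_0}\int_s^t\overline{Y_j}Y_k'\,du+O(h).
$$

Suppose that $|j-k|\ge2$. Then all frequencies of $\overline{Y_j}Y_k'$ have modulus at least $2^{\max(j,k)-1}$. Bohr's inequality states that a trigonometric polynomial $S$ without frequencies in $(-\Lambda,\Lambda)$ has a primitive bounded by $\frac{\pi}{2\Lambda}\|S\|_\infty$. The integral is therefore
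$$O\bigl(2^{(k-j)/2-\max(j,k)}\bigr)=O\bigl(2^{-(j+k)/2}\bigr),$$
and these terms add up to $O(h)$.

Suppose that $|j-k|\le1$ and write $S:=\overline{Y_j}Y_k'=\sum_pS_pe^{\mathrm ips}$. Then $|S|\lesssim1$. Moreover, $S_p=\mathrm i\sum_n\overline{b_n}b_{n+p}/n$, where $n$ runs through at most four intervals contained in $\{2^j\le|n|<2^{j+1}\}$. By (11) and Abel summation, $|S_p|\lesssim|p|(j+1)2^{-j}$ for $p\ne0$. We use this for $|p|\le2^{2j/3}$, and Cauchy–Schwarz with Parseval's identity for larger $|p|$. This gives $\sum_{p\ne0}|S_p/p|\lesssim(j+1)2^{-j/3}$, and hence
$$
\Bigl|\int_s^t(S-S_0)\,du\Bigr|\lesssim\min\{h,(j+1)2^{-j/3}\}\le h^{4/5}\bigl((j+1)2^{-j/3}\bigr)^{1/5}.
$$
The sum over $j$ is $O(h^{4/5})$.

It remains to add the bounded mean values $S_0$. They vanish for $j\neq k$, and for $j=k$ they equal
$$\mathrm i\sum_{2^j\le n<2^{j+1}}\frac{|b_n|^2-|b_{-n}|^2}{n}.$$
Only $n=m$ and $n_0-m<n\le n_0+m$ contribute. Since $n_0\ge3m$, this concerns at most three values of $j$, and the total contribution is $O(h)$. ∎

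The primitives $\varphi_{n_0}(s):=\int_{-\tau/2}^sq_{n_0}$ converge uniformly, by Lemma 3.2, Abel summation and integration by parts. Their limit lies in $C^{1/2}$ by Lemma 3.3 with $\omega=0$. We subtract an affine function so that the limit vanishes at both ends, and call the result $\varphi_w$.

**Proposition 3.4.** *Fix $\tau,\chi,\Omega,w$. There are $\delta_1,K>0$ such that the following holds for every smooth $f_0$ and every $0<\delta\le\delta_1$. For the line with $f=f_0+\delta\varphi_w$ there is $\omega_1$ such that the functions $F(\omega,\cdot)$, $\omega\ge\omega_1$, are uniformly bounded and equicontinuous, and*
$$
\|F(\omega,\tau/2)-1-\delta g(\omega)N(0,w)\|\le K\delta^2,\qquad\omega\ge\omega_1. \tag{12}
$$
*In particular, $F(\omega,\tau/2)\to1$ as $\omega\to\infty$ if $f$ is smooth.*

*Proof.* The function $f$ is the uniform limit of $f_1+\delta\varphi_{n_0}$, where $f_1-f_0$ is affine. For these smooth functions, (9) reads $a'=X'\bar a$ with $X=X^0+\delta X^1$. Here $(X^0)'=e^{-2\mathrm i\omega s}f_1'$, and $X^1$ is the function from Lemma 3.3.

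Since $X^0_{s,t}=O(\min\{t-s,\omega^{-1}\})$, we have $|X^0_{s,t}|\le\delta^2(t-s)^{3/4}$ for large $\omega$. For Hölder exponents with $\alpha+\beta>1$, Young's inequality [You36] bounds $\int_s^tY_{s,u}\,d\tilde Y(u)$ by a constant times $[Y]_{\alpha}[\tilde Y]_{\beta}(t-s)^{\alpha+\beta}$, where the brackets denote Hölder seminorms. It applies to the three terms of $\mathbb X$ that contain $X^0$. The fourth term is covered by Lemma 3.3.

Thus Lemma 3.1 applies for all large $n_0$, with $\delta$ replaced by a constant multiple that does not depend on $f_0$. For fixed $\omega$, the solutions of (6) depend continuously on the coefficients in the uniform norm, so we may let $n_0\to\infty$. This gives a uniform $C^{2/5}$ bound for $F(\omega,\cdot)$. Finally, $X^1_{-\tau/2,\tau/2}$ tends to $\sum_nc_n\hat\gamma(\omega-n\Omega)$, which is $wg(\omega)+o(1)$ as $\omega\to\infty$. This proves (12). For the last assertion, take $w=0$ and $\delta$ arbitrarily small. ∎

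Regular lines behave differently. The first step of the next proof is a deterministic form of the observation of O'Doherty and Anstey [OA71] that the direct wave is attenuated by the sum of the squared reflection coefficients.

**Proposition 3.5.** *Assume (A3) and let $H$ be regular. Let $\Psi_e(\lambda,\xi)$ be the fundamental matrix of $U'=-\lambda L_eI$, $I'=-\lambda C_eU$. For every small $\varepsilon>0$ there is $\lambda=\varepsilon+\mathrm i\omega$ with $\omega\ge1$ such that, for all $e\in E$,*
$$
\|\Psi_e(\lambda,\ell_e)-D_{e,1}D_{e,0}^{-1}\|\lesssim\varepsilon^{1/2},\qquad\|\Psi_e(\lambda,\cdot)\|_{L^2}\lesssim1 .
$$

*Proof.* Consider one line. Let $p_k$ and $m_k$ be the values of $Z^{-1/2}U+Z^{1/2}I$ and $Z^{-1/2}U-Z^{1/2}I$ at the end $k$. Then
$$
|p_0|^2+|m_1|^2-|p_1|^2-|m_0|^2=4\operatorname{Re}\lambda\int_0^\ell C|U|^2+L|I|^2\,d\xi. \tag{13}
$$
For $\operatorname{Re}\lambda\ge0$, the incoming waves $(p_0,m_1)$ therefore determine the solution. Let $\vartheta(\lambda)$ be the value of $p_1$ for $(p_0,m_1)=(1,0)$. It is analytic with $|\vartheta|\le1$. Since $\det\Psi=1$, it is also the value of $m_0$ for $(p_0,m_1)=(0,1)$. Put $\Theta(\lambda):=e^{\lambda\tau}\vartheta(\lambda)$.

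*Step 1: $\Theta(y)\to1$ as $y\to+\infty$.* Condition (3) implies
$$\iint_{|s-s'|\le h}|f(s)-f(s')|^2\,ds\,ds'=o(h^2),$$
because $\xi\mapsto s$ is bi-Lipschitz. Extend $f$ by reflection, let $f_y$ be its mollification at scale $1/y$, and set
$$\nu:=2(f_y-f),\qquad \beta_\pm:=f_y'\pm y\sinh\nu.$$
We have $|\nu(s)|+y^{-1}|f_y'(s)|\lesssim y\int_{|u|\le1/y}|f(s+u)-f(s)|\,du$. Consequently,
$$
\|\nu\|_\infty+y^{-1}\|\beta_\pm\|_\infty\to0,\qquad y\|\nu\|_2^2+y^{-1}\|\beta_\pm\|_2^2\to0 .
$$
For $\lambda=y$, the functions $p:=e^{f_y}U+e^{-f_y}I$ and $m:=e^{f_y}U-e^{-f_y}I$ of the variable $s$ satisfy
$$
p'=-y\cosh(\nu)\,p+\beta_+m,\qquad m'=y\cosh(\nu)\,m+\beta_-p .
$$
Take a nonzero real solution with $m_1=0$ and let $\kappa:=m/p$. Then $\kappa(\tau/2)=o(1)$ and $\kappa'=2y\cosh(\nu)\kappa+\beta_--\beta_+\kappa^2$. As long as $|\kappa|\le1$ on $[s,\tau/2]$,
$$
|\kappa(s)|\le|\kappa(\tau/2)|e^{-2y(\tau/2-s)}+\int_s^{\tau/2}e^{-2y(u-s)}(|\beta_-|+|\beta_+|)\,du .
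$$
The right-hand side is uniformly $o(1)$. For large $y$ the estimate thus holds on the whole line, and it gives $\|\kappa\|_2=o(y^{-1/2})$. Therefore
$$
\log\frac{p(\tau/2)}{p(-\tau/2)}=-y\int\cosh\nu\,ds+\int\beta_+\kappa\,ds=-y\tau+o(1).
$$
The end values of $p$ agree with $p_0,p_1$ up to factors $1+o(1)$, which completes the step.

*Step 2.* The function $\Theta$ satisfies $|\Theta(\lambda)|\le e^{\tau|\lambda|}$. It is bounded by $1$ on the imaginary axis and is bounded on the positive real axis. The Phragmén–Lindelöf principle, applied in both quadrants and then in the half-plane, gives $|\Theta|\le1$. Since $|1-\Theta|^2\le2(1-\operatorname{Re}\Theta)$, Poisson's formula yields
$$
\frac1{4\pi y}\int_0^y|1-\Theta(\varepsilon+\mathrm i\omega)|^2d\omega\le1-\operatorname{Re}\Theta(\varepsilon+y)\to0,\qquad y\to\infty .
$$
So the set of $\omega>0$ with $|1-\Theta_e(\varepsilon+\mathrm i\omega)|<\varepsilon$ for all $e$ has density one. By almost periodicity, the set of $\omega$ with $|e^{\mathrm i\omega\tau_e}-1|<\varepsilon$ for all $e$ has positive lower density. Choose $\omega\ge1$ in both sets. Then $|\vartheta_e(\lambda)-1|\lesssim\varepsilon$.

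By (13), the two solutions with incoming waves $(1,0)$ and $(0,1)$ have reflected waves of size $O(\varepsilon^{1/2})$ and bounded $L^2$ norms. Their values $(p_k,m_k)$ at both ends are therefore $O(\varepsilon^{1/2})$-close to the standard basis. Both estimates follow. ∎

## 4 Hidden modes of Kirchhoff-type interconnections

Throughout this section we assume (A1). The set $\mathcal B$ is semialgebraic by the Tarski–Seidenberg theorem. We recall the following facts, see [vdD98, Chapters 3, 6 and 7].

- **(S1)** From a semialgebraic family of nonempty sets one can choose elements semialgebraically.
- **(S2)** The domain of a semialgebraic map is a finite union of semialgebraic $C^1$ manifolds on which the map is $C^1$. A semialgebraic set with empty interior is nowhere dense.
- **(S3)** A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(S4)** If $O$ is an open ball and $O\times(0,\delta_0)$ is divided into finitely many semialgebraic sets, then one of them contains a set of the same form.

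The *type* of a mode $x$ consists of its support $E':=\{e\mid x_e\ne0\}$ and the set of nodes with $U(v)=0$. A dot denotes a directional derivative with respect to parameters.

**Lemma 4.1.** *Let $M\in\mathcal S$ and a mode $x$ of $M$ be $C^1$ functions of a parameter. Suppose that $x$ has constant type and vanishes at a free node. Then for each parameter value there is a space $\mathcal Y\subset(\mathbb R^2)^{E'}$ with $x\in\mathcal Y$ and $\dim\mathcal Y\ge2$ such that, in all directions,*
$$
\sum_{e\in E'}\det(M_e^{-1}\dot M_ex_e,\,y_e)=0\qquad\text{for all }y\in\mathcal Y. \tag{14}
$$

*Proof.* There is a free node $v$ incident to $E'$ with $U(v)=0$. For $E'=E$ this is the assumption. Otherwise take a node incident to both $E'$ and $E\setminus E'$.

On the $4|E'|$-dimensional space of end values on $E'$, consider the symplectic form
$$
[\mathbf x,\mathbf y]:=\sum_{e\in E'}\det(\mathbf x_{e,1},\mathbf y_{e,1})-\det(\mathbf x_{e,0},\mathbf y_{e,0}). \tag{15}
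$$
The graph $\Gamma$ of $(M_e)_{e\in E'}$ is Lagrangian. So is the space $\mathcal L$ defined by the node conditions without loads on the subgraph $E'$. Let $\mathcal L_v\subset\mathcal L$ be the hyperplane $U(v)=0$, and let $\mathcal L_v^{\perp}$ be its symplectic complement. We identify $\mathcal Y:=\Gamma\cap\mathcal L_v^\perp=(\Gamma+\mathcal L_v)^\perp$ with a space of initial values.

The end values $\mathbf x$ of $x$ lie in $\Gamma\cap\mathcal L_v\subset\mathcal Y$. Hence $\dim\mathcal Y=1+\dim(\Gamma\cap\mathcal L_v)\ge2$. Since $\mathcal L_v$ does not depend on the parameter, $\dot{\mathbf x}\in\mathcal L_v$. Thus $[\dot{\mathbf x},\mathbf y]=0$ for $y\in\mathcal Y$, and this is (14) because $\det M_e=1$. ∎

The first consequence takes care of every finite frequency.

**Lemma 4.2.** *Assume (A3), and let $\mathcal F$ be the Fréchet space of all $h=(h_e)_e$ such that $h_e\in C^\infty[-\tau_e/2,\tau_e/2]$ is real and vanishes at both ends. For a dense set of $h\in\mathcal F$, the network with $f+h$ in place of $f$ satisfies $M(\omega)\notin\mathcal B$ for all $\omega>0$.*

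*Proof.* By (S1) and (S2), $\mathcal B$ is a finite union of $C^1$ manifolds to which Lemma 4.1 applies. By (7), the functional in (14) is nonzero for every nonzero $y\in\mathcal Y$. These manifolds therefore have codimension at least two in $\mathcal S$.

We claim that $h_e\mapsto M_e(\omega)$ has surjective derivative whenever $\omega>0$ and $f_e+h_e$ is not affine in $s$. We have
$$
M_e^{-1}\dot M_e=2\omega\int\dot h_e\,\Phi^{-1}\begin{bmatrix}0&Z\\1/Z&0\end{bmatrix}\Phi\,ds .
$$
If this map is not onto, there is a traceless $B_0\ne0$ such that
$$B:=\Phi B_0\Phi^{-1}=\begin{bmatrix}b_1&b_2\\b_3&-b_1\end{bmatrix}$$
satisfies $b_2/Z+b_3Z=0$. From (6) we obtain $b_1'=-\omega(b_2/Z+b_3Z)=0$ and $b_2'=2\omega b_1Z$. Since $\det B$ is constant, so is $b_2b_3=-(b_2/Z)^2$. Hence $b_2=cZ$ with a constant $c$. If $c=0$, then $B=0$. Otherwise $Z'=2\omega b_1Z/c$, so $\log Z$ is affine. This proves the claim.

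For $k\in\mathbb N$, the set of $h$ with $M(\omega)\notin\mathcal B$ for all $\omega\in[1/k,k]$ is open. To see that it is dense, start from any $h$ for which no $f_e+h_e$ is affine. By compactness there is a space of variations of finite dimension $n$ such that $(\omega,h)\mapsto M$ is a submersion near $[1/k,k]\times\{h\}$. The preimage of $\mathcal B$ is a finite union of $C^1$ manifolds of dimension at most $n-1$, so its projection to the space of variations is a null set. Baire's theorem completes the proof. ∎

At high frequencies, (12) provides only the directions $N(0,w)$, and a shift of $\omega$ adds one further direction. The next lemma shows that these suffice to leave $\mathcal B$ at first order, even at its singular points. We write $N(\theta\tau,w):=(N(\theta\tau_e,w_e))_e$.

**Lemma 4.3.** *Let $W_0,W_1\in\mathcal S$ with $W_1W_0\in\mathcal B$, let $\mathcal B':=W_1^{-1}\mathcal BW_0^{-1}$, and let $\tau\in(0,\infty)^E$. The set of all $w\in\mathbb C^E$ for which*
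$$
\liminf_{\delta\downarrow0}\,\delta^{-1}\operatorname{dist}\bigl(1+\delta N(\theta\tau,w),\mathcal B'\bigr)=0\quad\text{for some }\theta\in\mathbb R
$$
*is nowhere dense.*

*Proof.* The set is semialgebraic. Suppose that it contains a ball $O$. By (S1), we can choose semialgebraically a number $\theta(w)$ as in the statement, a point $M'(w,\delta)\in\mathcal B'$ nearest to $1+\delta N(\theta(w)\tau,w)$, and a mode $x(w,\delta)$ of $W_1M'W_0$ that vanishes at a free node. By (S3),
$$
\phi(w,\delta):=\delta^{-1}(M'(w,\delta)-1)-N(\theta(w)\tau,w)\to0\qquad\text{as }\delta\downarrow0,\text{ for each }w\in O.
$$

Let $\eta>0$. By (S2) and (S4), we can pass to a set $O'\times(0,\delta')$ on which all these maps are $C^1$ and $x$ has constant type. We can also arrange that each real partial derivative in $w$ of each entry of $\phi$ stays in one of the sets $(-\infty,-\eta)$, $[-\eta,\eta]$, $(\eta,\infty)$. By the mean value theorem, the first and the last case contradict $\phi\to0$.

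Fix $w\in O'$. Since $M'\to1$, we obtain for small $\delta$ and all directions $\dot w$
$$
\delta^{-1}M'^{-1}\dot M'=N(\dot\theta\tau,\dot w)+O\bigl(\eta\max_e|\dot w_e|\bigr),
$$
with a constant depending only on $|E|$. Let $a:=W_0x$. In Lemma 4.1, choose $0\ne y\in\mathcal Y$ such that $b:=W_0y$ satisfies $\sum_e\tau_e\operatorname{Re}(\bar a_eb_e)=0$. Then (7) and (14) give
$$
\Bigl|\sum_{e\in E'}\operatorname{Im}(\overline{\dot w_e}\,a_eb_e)\Bigr|\lesssim\eta\max_e|\dot w_e|\sum_{e\in E'}|a_e||b_e| .
$$
For suitable unimodular $\dot w_e$, the left-hand side equals $\sum_{e\in E'}|a_e||b_e|>0$. This is a contradiction for small $\eta$. ∎

## 5 Application to the stabilization of networks

### Hölder continuous Hamiltonians

We can now prove the first main result.

**Theorem 5.1.** *Assume (A1), let $L_e^0,C_e^0\in C^\infty[0,\ell_e]$ be positive, and let $\eta>0$. There are positive $L_e,C_e\in C^{1/2}[0,\ell_e]$ with*
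$$
\|L_e-L_e^0\|_{C^{1/2}}+\|C_e-C_e^0\|_{C^{1/2}}<\eta,\qquad e\in E,
$$
*such that $H$ is stabilizing for all losses satisfying (A2).*

*Proof.* After multiplying $L^0_e$ and $C^0_e$ by a constant close to one, we may assume that all travel times are rational. Choose $\Pi>0$ with $\Pi\tau_e\in4\pi\mathbb Z$ for all $e$. Let $f^0$ and $M^\infty$ belong to these coefficients, and consider the $\Pi$-periodic set
$$\Sigma:=\{\omega\in\mathbb R\mid M^\infty(\omega)\in\mathcal B\}.$$

*Step 1: $\Sigma\cap[0,\Pi]$ is finite.* The entries of $M^\infty$ are polynomials in $\cos(2\pi\omega/\Pi)$ and $\sin(2\pi\omega/\Pi)$. If the set were infinite, then by (S1) and (S2) it would contain an interval on which Lemma 4.1 applies with parameter $\omega$. For $y=x$, formulas (7) and (14) would give $\sum_e\tau_e|D_{e,0}^{-1}x_e|^2=0$, which is impossible.

*Step 2: choice of the impurities.* For each $\omega_*\in\Sigma\cap[0,\Pi]$, apply Lemma 4.3 with
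$$W_{1,e}=D_{e,1}e^{\mathrm i\omega_*\tau_e/2},\qquad W_{0,e}=e^{\mathrm i\omega_*\tau_e/2}D_{e,0}^{-1}.$$
Choose $w\in\mathbb C^E$ such that $w$ and $-w$ avoid the resulting finitely many nowhere dense sets.

The sets $2^{-j}\Pi(2\mathbb Z+1)$, $j\ge1$, are $\Pi$-periodic and pairwise disjoint. By Step 1, one of them has distance at least $2d>0$ from $\Sigma$. It contains $\Omega(\mathbb Z+\frac12)$ if $\Omega=2\Pi(l+2^{-j})$ with $l\in\mathbb N$. We use the same $\chi$ and $\Omega$ on all lines, and take $l$ so large that (10) holds. Then $|g(\omega)|\ge g_0$ whenever $\operatorname{dist}(\omega,\Sigma)<d$.

For small $\delta>0$ and $h\in\mathcal F$, put
$$
f_e:=f_e^0+h_e+\delta\varphi_{w_e}.
$$
This leaves $\tau_e$ and $D_{e,k}$ unchanged. By (8) and Proposition 3.4, every limit point $M$ of the transfer matrices at infinite frequency has the form
$$
M_e=D_{e,1}e^{\mathrm i\omega\tau_e/2}\bigl(1+\delta\tilde gN(0,w_e)+O(\delta^2)\bigr)e^{\mathrm i\omega\tau_e/2}D_{e,0}^{-1}. \tag{16}
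$$
Here $\omega\in[0,\Pi]$ and $\tilde g\in[-1,1]$ do not depend on $e$, and $|\tilde g|\ge g_0$ if $\operatorname{dist}(\omega,\Sigma)<d$. The constant in $O(\delta^2)$ does not depend on $h$.

*Step 3: for small $\delta$, no $M$ of the form (16) lies in $\mathcal B$.* Otherwise there are such $M_n\in\mathcal B$ with parameters $\delta_n\to0$, $\omega_n\to\omega_*$ and $\tilde g_n$. Since $\mathcal B$ is closed, $\omega_*\in\Sigma$, and so $|\tilde g_n|\ge g_0$ for large $n$. With $\varepsilon_n:=\omega_n-\omega_*$ and $W_0,W_1$ as in Step 2,
$$
M_n':=W_1^{-1}M_nW_0^{-1}=1+N(\varepsilon_n\tau,\delta_n\tilde g_nw)+O(\varepsilon_n^2+\delta_n^2).
$$
Let $x_n$ be unit modes of $M_n$. Along a subsequence they converge to a mode $x$ of $W_1W_0$. The form (15), taken over all edges, vanishes on any two vectors that satisfy the node conditions without loads. By (7), this gives
$$
0=\sum_e\det\bigl((M'_{n,e}-1)W_{0,e}x_{n,e},W_{0,e}x_e\bigr)=-\varepsilon_n\Bigl(\sum_e\tau_e|W_{0,e}x_e|^2+o(1)\Bigr)+O(\delta_n).
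$$
Thus $\varepsilon_n=O(\delta_n)$. Put $\delta_n':=\delta_n|\tilde g_n|$. Along a further subsequence, $\varepsilon_n/\delta_n'\to\theta$ and the sign of $\tilde g_n$ is constant. Then
$$M_n'=1+\delta_n'N(\theta\tau,\pm w)+o(\delta_n'),$$
which contradicts the choice of $w$.

*Step 4.* Fix a small $\delta$. By Lemma 4.2, there is an arbitrarily small $h\in\mathcal F$ such that $M(\omega)\notin\mathcal B$ for all $\omega>0$. By Step 3, no limit point lies in $\mathcal B$ either. Propositions 3.4 and 2.2 show that $H$ is stabilizing for all losses satisfying (A2). Finally,
$$L_e=L_e^0e^{-2(h_e+\delta\varphi_{w_e})},\qquad C_e=C_e^0e^{2(h_e+\delta\varphi_{w_e})},$$
and these are as close to $L^0_e,C_e^0$ in $C^{1/2}$ as required. ∎

**Corollary 5.2.** *Let $H$ be as constructed in the proof of Theorem 5.1, and set all losses to zero. Then the nonzero eigenvalues of $AH$ are simple and uniformly separated. Moreover, there are $t_0,K>0$ such that every classical solution with initial state $z_0\perp\ker AH$ in the energy scalar product satisfies*
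$$
K^{-1}\langle Hz_0,z_0\rangle\le\int_0^{t_0}|U(t,v)|^2dt\le K\langle Hz_0,z_0\rangle\qquad\text{for every }v\in V_1 .
$$

*Proof.* Let $\omega_0$ be the smallest positive eigenfrequency. The closure of $\{M(\omega)\mid\omega\ge\omega_0\}$ is compact and disjoint from $\mathcal B$. All modes of its elements therefore satisfy $|x|\lesssim|U(v)|\lesssim|x|$ for $v\in V_1$. In particular, they are unique up to a factor. As $\Phi$ and $\Phi^{-1}$ are uniformly bounded, $|x|$ is comparable to the norm of the eigenfunction.

Suppose that $\omega_n\ne\omega_n'$ are positive eigenfrequencies with $\omega_n-\omega_n'\to0$. Variation of constants gives $\Phi(\omega_n,\cdot)-\Phi(\omega_n',\cdot)\to0$ uniformly. Along a subsequence, the two unit modes converge to modes of the same $M$, which agree up to sign. This contradicts the orthogonality of the eigenfunctions. Negative frequencies are covered by conjugation.

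For uniformly separated frequencies and large $t_0$, Ingham's inequality [Ing36] states that $\int_0^{t_0}|\sum a_ne^{\mathrm i\omega_nt}|^2dt$ is comparable to $\sum|a_n|^2$. This gives the last assertion. ∎

### Regular Hamiltonians

The second main result shows that $O(h)$ cannot be improved to $o(h)$ in (3) for the coefficients of Theorem 5.1, and it identifies the networks for which roughness is needed.

**Theorem 5.3.** *Under (A1) and (A2), the following are equivalent.*

- *(a) There is a stabilizing $H$ with positive $C^\infty$ coefficients.*
- *(b) There is a regular stabilizing $H$ satisfying (A3).*
- *(c) Every set $E'$ of lossless lines has at least $|E'|$ distinct free endpoints.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* We construct quasimodes at simultaneous resonances, as is done for uniform strings in [DZ06, ADJL25]. Let $H$ be regular, let $E'$ violate (c), and put $\Delta_e:=D_{e,1}D_{e,0}^{-1}$. Prescribe the end values $x_e=(0,I_e)$ and $\Delta_ex_e$ on $E'$, and zero elsewhere. All node voltages vanish because $\Delta_e$ is diagonal. Thus (4) imposes fewer than $|E'|$ linear equations on the numbers $I_e$, and we fix a nonzero solution.

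With $\lambda$ from Proposition 3.5, let $\psi_e:=0$ for $e\notin E'$ and
$$
\psi_e(\xi):=\Psi_e(\lambda,\xi)\Bigl(x_e+\frac{\xi}{\ell_e}\bigl(\Psi_e(\lambda,\ell_e)^{-1}\Delta_ex_e-x_e\bigr)\Bigr),\qquad e\in E' .
$$
Then $\psi\in\operatorname{dom}A$ and $\|(\lambda H^{-1}-A)\psi\|\lesssim\varepsilon^{1/2}$. On the other hand, $\det\Psi_e=1$ implies $|\Psi_ex|\ge|x|/\|\Psi_e\|$, and $\int\|\Psi_e\|^{-2}\ge\ell_e^2/\int\|\Psi_e\|^2$. Hence $\|\psi\|\gtrsim1$. The resolvent of $AH$ is therefore unbounded on $\{\operatorname{Re}\lambda>0,\ |\lambda|\ge1\}$, which excludes (2).

*(c) implies (a).* Call a free node *observed* if it carries a load or is an endpoint of a lossy line. Observed nodes exist, and hidden modes vanish there. Call an edge *pendant* if its removal splits off a tree without grounded or observed nodes. The pendant edges form a forest with only free nodes. Choose the travel times $\tau_e$ as distinct powers of two, with all pendant edges having larger travel times than all other edges.

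We claim that the end values $u_{e,k}:=Z_e(k\ell_e)^{1/2}>0$ can be chosen such that no $M^\infty(\omega)$, $\omega\in\mathbb R$, has a hidden mode. Suppose not. By (S1) and (S2), there is a ball of parameters $u$ on which $\omega(u)$ and a hidden mode $x(u)$ of constant type are $C^1$. The support $E'$ consists of lossless lines. With $a_e:=D_{e,0}^{-1}x_e$ and $b_e:=D_{e,0}^{-1}y_e$, equation (14) reads
$$
\sum_{e\in E'}\Bigl(-\dot\omega\tau_e\operatorname{Re}(\bar a_eb_e)+\frac{\dot u_{e,1}}{u_{e,1}}\operatorname{Im}(e^{2\mathrm i\omega\tau_e}a_eb_e)-\frac{\dot u_{e,0}}{u_{e,0}}\operatorname{Im}(a_eb_e)\Bigr)=0 .
$$
First take $0\neq y\in\mathcal Y$ with $\sum_e\tau_e\operatorname{Re}(\bar a_eb_e)=0$. Since $\dot u$ is arbitrary, $e^{2\mathrm i\omega\tau_e}$ is real on every edge with $b_e\ne0$. So $\omega$ takes values in a discrete set and is constant. Now $y=x$ shows that $a_e^2$ and $(e^{\mathrm i\omega\tau_e}a_e)^2$ are real. Thus exactly one of $U$ and $J$ vanishes at each end of each $e\in E'$.

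Call a node *live* if $U(v)\ne0$, and call an edge *mixed* if exactly one of its ends is live. For $e\in E'$, the number $\omega\tau_e$ is an odd multiple of $\pi/2$ if $e$ is mixed, and a multiple of $\pi$ otherwise. By the choice of the travel times, there is at most one mixed edge, and it has the smallest travel time in $E'$. We distinguish two cases.

*No node is live.* Then $J_e(k\ell_e)=\pm\operatorname{Im}(a_e)/u_{e,k}$ with fixed signs. Kirchhoff's current law is a linear system for the nonzero vector $(\operatorname{Im}a_e)_{e\in E'}$. By (c) and Hall's marriage theorem, the edges of $E'$ can be matched to distinct free endpoints. The corresponding maximal minor is a polynomial in the variables $1/u_{e,k}$. It equals $\pm1$ if these variables are set to one at one matched end of each edge and to zero elsewhere. It therefore cannot vanish on a ball, a contradiction.

*Some node is live.* Grounded and observed nodes are not live. Since $\mathcal G$ is connected, each component of the subgraph induced by the live nodes meets a mixed edge. Hence there is exactly one component $\mathcal T$, and it is attached to the rest of the graph by the only mixed edge $e_0$. On the edges of $\mathcal T$ we have
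$$|U_e(0)|/u_{e,0}=|U_e(\ell_e)|/u_{e,1}.$$
A cycle in $\mathcal T$ would force a nontrivial relation between the $u_{e,k}$, so $\mathcal T$ is a tree. Thus $e_0$ is pendant, and therefore all edges of $E'$ are pendant. The edges of $E'$ outside $\mathcal T$ form a nonempty forest with only one live node, so this forest has a leaf that is not live. That leaf is a free node with exactly one nonzero current, which contradicts Kirchhoff's law.

This proves the claim. Take $\sqrt{L_eC_e}=\tau_e/\ell_e$ and smooth $Z_e$ with the chosen end values, and perturb them according to Lemma 4.2. Then no $M(\omega)$ with $\omega>0$ has a hidden mode. By Proposition 3.4 and periodicity, every limit point of $M(\omega)$ is a value of $M^\infty$. Proposition 2.2 yields (a). ∎

**Remark 5.4.**

(a) Condition (c) means that each component of the lossless subgraph is either a tree with at most one grounded node, or has exactly one cycle and no grounded node. So smooth variable coefficients can already compensate for one undamped cycle per component.

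(b) If $R=0$, then $U=\partial_tu$ and $I=-L^{-1}\partial_\xi u$ turn (1) into the string equation $C\partial_t^2u+G\partial_tu=\partial_\xi(L^{-1}\partial_\xi u)$. Under (A2), the kernel of $A$ then consists of constant currents obeying Kirchhoff's law. These are orthogonal to all states that come from a continuous $u$ vanishing on $V_0$. For such networks of strings, (2) gives exponential decay of the full energy.

(c) Consider a star of three lines of unit length with only free nodes, $G=1$ on one line and no other losses. Then $\ker A=\{0\}$. The voltages $\pm\sin(\pi\xi/2)$ on the two lossless lines, with $\xi=0$ at the center, give an imaginary eigenvalue of $A$. By Theorem 5.3, $AH$ nevertheless generates an exponentially stable semigroup for some smooth $H$. The equivalence for exponential stability stated in [GH22, Lemma 2.8] therefore needs an additional hypothesis. The example does not satisfy the uniform positivity of $R$ assumed in [GH22, Proposition 2.9].

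### Prosumer network example

The network in [GH22, Figure 1] is a square with one diagonal, so it has four nodes and five lines. We take single-phase lines, let all nodes be free, and model the prosumers as loads $r_v\ge0$.

If all lines are lossless, then condition (c) fails because five lines have only four endpoints. Even with a positive load at every node, no coefficients in $C^\alpha$ with $\alpha>1/2$ give exponential convergence.

If one of the five lines is lossy, then the remaining four satisfy (c). Suitable smooth coefficients give exponential convergence, and no load is needed.

Finally, by Theorem 5.1, arbitrarily small $C^{1/2}$ impurities in five uniform lossless lines give exponential convergence with a single load of any positive size at any one of the four nodes.
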